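\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dl}{\underline d}
\newcommand{\du}{\overline d}
\newcommand{\bl}{\underline b}
\newcommand{\bu}{\overline b}
\newcommand{\tb}{\overline\tau}
\newcommand{\qv}{\mathbf q}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Level Margin as a Smoothness Bound:\\ Tuning-Free Inference on Average Dose Responses under Diminishing Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
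\maketitle

\begin{abstract}
This paper constructs confidence intervals for the average response, the slope of the dose-effect curve averaged over treated units, in difference-in-differences with a continuous dose. We assume parallel trends and a nonnegative, nondecreasing, concave curve. The average effect of treatment then bounds the bias of every within-cohort comparison, so the intervals need no bandwidth, density estimate, or smoothness constant. With homoskedastic normal errors of known variance, coverage holds in finite samples for every configuration of doses. For a 95 percent interval and at least twelve treated units, expected length is at most 1.71 times the minimax length of an oracle who knows the average effect, up to a factor that tends to one as that effect is estimated precisely. Under random sampling and moment bounds, a feasible interval is asymptotically valid and rate optimal for every dose distribution on a compact interval of positive doses. Its rate is root-$n$ exactly when that distribution has finite Fisher information, and the estimator is then semiparametrically efficient. Reading the target causally still requires a restriction on selection on gains.
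\end{abstract}

\section{Introduction}\label{sec:intro}

A difference-in-differences (DiD) design with a continuous dose invites the question of what a little more dose would do for the average treated unit. \citet{cgbs}, henceforth CGBS, answer it with the causal response averaged over the dose distribution. Its observed-data counterpart is an average derivative, which we call the average response. Estimating it ordinarily involves a bandwidth, a sieve, or a penalty, and the usual confidence intervals need a smooth dose density that vanishes at the ends of its support.

\citet{yu-a} recommends two statistics that avoid these requirements. The level contrast compares treated and control units and estimates the average effect of treatment, which he calls the level margin. The response index is the OLS slope on dose among treated units. It averages slopes with the weights of \citet{yitzhaki}, which generally differ from the dose distribution. Yu accepts these weights as the cost of a simple estimator and leaves open the regularity of the average response.

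We show that under diminishing returns the target need not change. Suppose the dose-effect curve is nonnegative, nondecreasing, and concave. It can then bend only in proportion to its height, so the level margin bounds the bias of any within-cohort comparison. The smoothness constant that a researcher would otherwise have to supply is therefore a parameter that the design already identifies. Moreover, the level contrast is orthogonal to every within-cohort comparison. We can use it to choose among these comparisons without splitting the sample.

We obtain three results under this shape restriction and parallel trends. First, with homoskedastic normal errors of known variance, one quadratic program gives an interval that covers the sample average response for every configuration of doses and any number of cohorts. Its length is within a small explicit factor of the minimax length attainable with the level margin known, once that margin is large relative to its standard error. Second, under random sampling, a feasible interval allows non-normal and heteroskedastic errors with bounded fourth moments. For each dose distribution on a compact interval of positive doses, including those with atoms, gaps, or no density, it is asymptotically valid and has the optimal rate for that distribution. Third, this rate is root-$n$ if and only if the dose distribution has finite Fisher information, and the estimator then attains the efficiency bound. If the density instead has bounded variation and is bounded away from zero, the optimal rate is $n^{-1/3}$. The researcher does not need to know which case applies.

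The paper builds on bias-aware inference. \citet{donoho} and \citet{ak} show that linear procedures are nearly optimal over a known convex class, and we use their duality between optimal weights and least favorable pairs. For the usual symmetric smoothness classes, valid intervals cannot adapt to the smoothness constant \citep{low,ak}. \citet{cai-low} develop a general theory of adaptation between convex classes, and \citet{dumbgen} and \citet{clx} obtain adaptive bands and pointwise intervals under shape restrictions in white noise or regular designs. We treat an average derivative in arbitrary designs and show that adapting to the size of the class has asymptotically no cost. Two ingredients have precedents elsewhere. Sign constraints make an $\ell_1$ norm linear and thereby regularize least squares \citep{slawski-hein}, and \citet{rosenbaum} exploits the independence of treated-control and dose comparisons to build separate tests of no effect.

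Root-$n$ theory for average derivatives goes back at least to \citet{hardle-stoker}, and \citet{newey-stoker} derive the efficiency bound. The closest asymptotic results are those of \citet{hw}, who obtain efficiency from minimax balancing weights when the Riesz representer is square integrable. Our efficiency proof adapts their equicontinuity argument. \citet{mou} obtain design-specific optimal rates for linear functionals with infinite efficiency bounds when the regression lies in a given Hilbert ball. \citet{hines} and \citet{yu-b} instead reweight the derivative to make it easier to estimate. We know of no earlier interval for the average derivative that needs no smoothness constant, is valid and rate optimal for each dose distribution, and is efficient whenever the bound is finite.

Section~\ref{sec:setup} states the target and the assumptions. Section~\ref{sec:bound} derives the bias bound and the weights. Section~\ref{sec:finite} gives the finite-sample results, Section~\ref{sec:random} treats random sampling, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

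\section{Setup}\label{sec:setup}

\subsection{Two-period notation and the target}

We use the two-period notation of \citet{yu-a}, which applies to each cohort-time comparison of a staggered design. Treated units have $T=1$ and a dose $D\in(0,\du]$. Their outcome change is $Y=U+\tau(D)$, where $U$ is the untreated change and $\tau(d)$ is the unit's effect of dose $d$. Controls have $T=0$ and $Y=U$. Write $\E_+$ for expectation given $T=1$. The dose-effect curve, the level margin, and the average response are
\[
q(d)=\E_+[\tau(D)\mid D=d],\qquad
\tau_L=\E_+[q(D)],\qquad
\theta_A=\E_+[q'(D)].
\]

When the effect surface is smooth, $q'(d)=ACRT(d\mid d)+S(d)$, where $ACRT(d\mid d)$ is the average causal response of units with dose $d$ and $S(d)$ is selection on gains (CGBS; \citealp{yu-a}). Thus $\theta_A$ is the overall causal response of CGBS if $S=0$. If $|S|\le s_0$, widening an interval for $\theta_A$ by $s_0$ on each side gives an interval for that causal parameter. Our results concern $\theta_A$ and its sample version.

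\subsection{Assumptions}

\begin{assumption}[Parallel trends]\label{ass:pt}
For a constant $\gamma$: (PT-R) $\E_+[U\mid D]=\gamma$; (PT-L) $\E[U\mid T=0]=\gamma$.
\end{assumption}

Let $\mathcal Q$ be the set of nonnegative, nondecreasing, concave functions on $(0,\du]$. Throughout, $q'$ is the left derivative.

\begin{assumption}[Diminishing returns]\label{ass:shape}
$q\in\mathcal Q$.
\end{assumption}

Assumption~\ref{ass:shape} holds if unit-level effect curves belong to $\mathcal Q$ and mean gains do not depend on the realized dose. With selection on gains it is a direct restriction on $q$, and it has testable implications under Assumption~\ref{ass:pt}. It allows linear curves, kinks, and a jump at zero dose. It puts no numerical bound on slope or curvature. For a treatment that lowers the outcome, replace $Y$ by $-Y$.

\section{The level margin as a smoothness bound}\label{sec:bound}

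\subsection{Fixed doses}

This section and the next condition on the doses. We allow several strata, such as cohorts observed at a common event time or cells of discrete covariates. Divide $n\ge2$ treated units into nonempty strata $\mathcal N_1,\ldots,\mathcal N_K$, and write
\begin{equation}\label{eq:model}
Y_i=\gamma_i+q_k(D_i)+\varepsilon_i,\qquad i\in\mathcal N_k,
\end{equation}
with $q=(q_1,\ldots,q_K)\in\mathcal Q^K$. The trend vector $(\gamma_i)$ lies in a known linear subspace $\Gamma\subseteq\mathbb R^n$ that contains the stratum indicators and may contain other covariates. Section~\ref{sec:setup} is the case in which $K=1$ and $\Gamma$ consists of the constant vectors.

Let $\qv\in\mathbb R^n$ have entries $q_k(D_i)$. The sample level and sample average response are
\[
\tau_n(q)=\frac1n\sum_k\sum_{i\in\mathcal N_k}q_k(D_i),\qquad
\theta_n(q)=\frac1n\sum_k\sum_{i\in\mathcal N_k}q_k'(D_i).
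\]
A response comparison is a statistic $a^\top Y$ with $a\in\mathcal A=\Gamma^\perp$. It uses no controls and does not depend on the trends. The estimated response index is the example with $a_i$ proportional to the residualized dose.

\subsection{The bias of a response comparison}

For $a\in\mathcal A$ and $t\in(0,\du]$, define
\[
b_{k,t}(a)=
\frac{\sum_{i\in\mathcal N_k}\bigl[na_i\min(D_i,t)-\ind\{D_i\le t\}\bigr]}
{\sum_{i\in\mathcal N_k}\min(D_i,t)}.
\]
Let $\bu(a)$ and $\bl(a)$ be its supremum and infimum over $(k,t)$, and put
\[
B(a)=\bu(a)-\bl(a),\qquad m(a)=\{\bu(a)+\bl(a)\}/2.
\]

\begin{lemma}[Level bound on bias]\label{lem:bias}
For every $a\in\mathcal A$, $\bl(a)<0\le\bu(a)$. For every $q\in\mathcal Q^K$,
\[
\bl(a)\,\tau_n(q)\le a^\top\qv-\theta_n(q)\le\bu(a)\,\tau_n(q).
\]
The two bounds are the infimum and supremum of the bias over curves with the same sample level.
\end{lemma}

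The bound compares the weights of the two margins. With one stratum and empirical dose distribution $F_n$,
\[
b_{1,t}(a)=\frac{\int_0^tW_a(u)\dd u-F_n(t)}{\int_0^t\{1-F_n(u)\}\dd u},
\qquad W_a(u)=-\sum_ia_i\ind\{D_i\le u\}.
\]
The numerator is the gap between the cumulative response weight and the dose distribution. The denominator cumulates the survival function, which is the weight attached to the level margin in Remark~1 of \citet{yu-a}.

\subsection{Balancing weights}

For $\rho>0$, define
\begin{equation}\label{eq:weights}
a_\rho=\arg\min_{a\in\mathcal A}\bigl\{\norm a^2+\rho^2B(a)^2\bigr\},
\end{equation}
where $\norm\cdot$ is the Euclidean norm. The function $B$ is nonnegative and convex, so the minimizer exists and is unique. Between consecutive doses, $b_{k,t}(a)$ is a ratio of affine functions of $t$ and hence monotone. Its extremes are therefore among its values and left limits at the observed doses, and \eqref{eq:weights} is a quadratic program with at most $4n$ inequality constraints. The level contrast will determine $\rho$.

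\section{Finite-sample inference}\label{sec:finite}

\begin{assumption}[Normal model]\label{ass:normal}
Equation~\eqref{eq:model} holds with $(\gamma_i)\in\Gamma$, $q\in\mathcal Q^K$, and independent $\varepsilon_i\sim N(0,\sigma^2)$. The controls supply an independent statistic $\widehat\gamma\sim N(n^{-1}\sum_i\gamma_i,\sigma_0^2)$. Both $\sigma>0$ and $\sigma_0$ are known.
\end{assumption}

Here PT-L is required only on average over strata and covariates. The level contrast $\widehat\delta_L=n^{-1}\sum_iY_i-\widehat\gamma$ has mean $\tau_n(q)$ and variance $\sigma_L^2=\sigma^2/n+\sigma_0^2$.

Fix $\alpha\in(0,1/2)$ and write $z_p=\Phi^{-1}(1-p)$. Set $\eta=\alpha/n$ and $z=z_{(\alpha-\eta)/2}$. Define
\begin{equation}\label{eq:estimator}
\tb=|\widehat\delta_L|+z_\eta\sigma_L,\qquad
\widehat\rho=\frac{\tb}{2z\sigma},\qquad
\widehat a=a_{\widehat\rho},\qquad
\widehat\theta=\widehat a^\top Y-m(\widehat a)\,\tb,
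\end{equation}
and
\[
CI=\widehat\theta\pm\Bigl\{\tfrac12\tb B(\widehat a)+z\sigma\norm{\widehat a}\Bigr\}.
\]
Spending a small part $\eta$ of the error probability on a nuisance bound follows \citet{berger-boos}.

Our benchmark is an oracle who knows that the sample level equals $\tau$. Let
\[
\mathcal L(\tau)=\inf_{J}\ \sup_{(\gamma,q):\,\tau_n(q)=\tau}\E|J|,
\]
where $|J|$ is length. The infimum is over all intervals $J$ based on $(Y,\widehat\gamma)$, linear or not, that cover $\theta_n(q)$ with probability at least $1-\alpha$ whenever $\tau_n(q)=\tau$.

\begin{theorem}[Coverage and length for every design]\label{thm:finite}
Under Assumption~\ref{ass:normal}, for all doses, strata, and $\Gamma$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $P\{\theta_n(q)\in CI\}\ge1-\alpha$.
\item If $\tau=\tau_n(q)>0$, then
\[
\E|CI|\le\kappa\Bigl\{1+(1+z_\eta)\frac{\sigma_L}{\tau}\Bigr\}\mathcal L(\tau),
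\qquad
\kappa=\frac{1+\sqrt2}{2\int_0^1\Phi(z_\alpha-uz)\dd u}.
\]
For $\alpha=0.05$ and $n\ge12$, $\kappa<1.71$.
\end{enumerate}
\end{theorem}

Part (i) holds over the whole unbounded class of curves. Part (ii) compares the interval with competitors that need to cover at only one value of the level. The factor in braces is the cost of estimating the level, and it tends to one when $\tau/\sigma_L$ grows faster than $\sqrt{\log n}$. Neither part requires large strata or distinct doses. If the design says little about slopes, the interval is long, and so is the oracle's.

\begin{remark}[Role of the controls]\label{rem:controls}
The controls enter only through $\tb$. If the mean of $\widehat\gamma$ may be wrong by at most $u_0$, the proof of (i) applies after adding $u_0$ to $\tb$. Some such bound is necessary. Take $K=1$ and let $d_1$ be the smallest dose. Adding $c\min(d,d_1)$ to $q$ and subtracting $cd_1$ from every $\gamma_i$ leaves the law of $Y$ unchanged and raises $\theta_n(q)$ by a positive multiple of $c$. If the mean of $\widehat\gamma$ is unrestricted, every valid interval therefore has infinite expected length.
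\end{remark}

\section{Estimation and inference under random sampling}\label{sec:random}

We now drop normality and known variances and return to the population target $\theta_A$. This section treats one cohort-time comparison without covariates.

\subsection{A feasible interval}

Fix $0<\dl<\du$, a distribution $F$ on $[\dl,\du]$, and a constant $M\ge3$. The procedure does not use them.

\begin{assumption}[Sampling and moments]\label{ass:sampling}
The $n$ treated pairs $(Y_i,D_i)$ are i.i.d.\ with $D\sim F$. The error $\varepsilon=Y-\E_+[Y\mid D]$ satisfies $\E_+[\varepsilon^2\mid D]\ge1/M$ and $\E_+[\varepsilon^4\mid D]\le M$. There is an independent i.i.d.\ sample of at least $n/M$ controls whose outcome changes have variance at most $M$.
\end{assumption}

Let $\mathcal P_F$ be the set of laws that satisfy Assumptions~\ref{ass:pt}, \ref{ass:shape}, and~\ref{ass:sampling} with $1/M\le\tau_L\le M$.

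Order the treated units by dose, breaking ties by their original labels, and read indices cyclically. Put
\[
\widehat\sigma^2=\frac1{2n}\sum_i(Y_i-Y_{i-1})^2,\qquad
e_i=(Y_i-Y_{i-1})(Y_i-Y_{i+1}).
\]
Compute \eqref{eq:estimator} with $\widehat\gamma$ equal to the control mean, $\widehat\sigma$ in place of $\sigma$, and the usual two-sample standard error in place of $\sigma_L$. Let $\widehat q$ be any least-squares fit, with a free intercept, over $\{q\in\mathcal Q:\tau_n(q)\le\tb\}$. Let $\widehat v$ be the sample variance of $\widehat q'(D_i)$. The feasible interval is
\[
\widehat{CI}=\widehat\theta\pm\bigl\{\tb B(\widehat a)+z\,\widehat{\mathrm{se}}\bigr\},
\qquad
\widehat{\mathrm{se}}^2=\Bigl(\sum_i\widehat a_i^2e_i\Bigr)_++\frac{\widehat v}{n}.
\]
Its bias allowance is twice that of $CI$. The extra room lets us dispense with any leverage condition on the weights.

\subsection{Validity and optimality for each dose distribution}

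The difficulty of the problem at $F$ is measured by
\[
\omega_F(\epsilon)=\sup\Bigl\{\int g'\dd F:\ g\in\mathcal G,\ \int g^2\dd F\le\epsilon^2\Bigr\},
\]
where $\mathcal G=\{q^+-q^-:q^\pm\in\mathcal Q,\ q^\pm(\du)\le1\}$. Write $\omega_n=\omega_F(n^{-1/2})$.

\begin{theorem}[Arbitrary dose distributions]\label{thm:all}
For every distribution $F$ on $[\dl,\du]$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\liminf_n\inf_{P\in\mathcal P_F}P(\theta_A\in\widehat{CI})\ge1-\alpha$.
\item Both $|\widehat{CI}|$ and $\widehat\theta-\theta_A$ are $O_P(\omega_n)$, uniformly over $\mathcal P_F$.
\item Let $J_n$ be any intervals with the coverage property in (i), possibly constructed with knowledge of $F$. With $c=1/2-\alpha$,
\[
\liminf_n\sup_{P\in\mathcal P_F}P(|J_n|\ge c\,\omega_n)\ge c.
\]
\end{enumerate}
\end{theorem}

The sequence $\omega_n$ need not tend to zero. With finitely many doses, for example, $\theta_A$ is in general only partially identified. The same interval remains valid in that case.

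\subsection{Efficiency}

Let $I(F)=\int(f')^2/f$ if $F$ has a density $f$ that is absolutely continuous on the whole real line, and let $I(F)=\infty$ otherwise. When $I(F)<\infty$, define
\[
r=-f'/f,\qquad \phi=q'(D)-\theta_A+r(D)\varepsilon.
\]
This is the efficient influence function of the average derivative in the unrestricted regression model \citep{newey-stoker}.

\begin{theorem}[Fisher information and efficiency]\label{thm:efficient}
For every distribution $F$ on $[\dl,\du]$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\sqrt n\,\omega_n\to I(F)^{1/2}\in(0,\infty]$. Hence intervals that are uniformly valid and of length $O_P(n^{-1/2})$ over $\mathcal P_F$ exist if and only if $I(F)<\infty$.
\item If $I(F)<\infty$, then uniformly over $\mathcal P_F$,
\begin{equation}\label{eq:linear}
\sqrt n(\widehat\theta-\theta_A)=\frac1{\sqrt n}\sum_{i=1}^n\phi_i+o_P(1),
\end{equation}
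and $\sqrt n\,|\widehat{CI}|=2z_{\alpha/2}\{\E_+\phi^2\}^{1/2}+o_P(1)$.
\item If $I(F)<\infty$, then \eqref{eq:linear} also holds at any fixed law that satisfies PT-R and Assumption~\ref{ass:sampling}, has $\E[Y\mid T=1]\ne\E[Y\mid T=0]$, and has an absolutely continuous $q$ whose derivative has bounded variation on $[\dl,\du]$.
\end{enumerate}
\end{theorem}

By part (ii), the bias allowance has no first-order cost when root-$n$ inference is possible. Part (iii) requires neither PT-L nor diminishing returns, so the point estimator remains efficient when they fail. It applies cell by cell to the linear and nonlinear simulation designs of \citet{yu-a}, whose rescaled $\operatorname{Beta}(3,3)$ dose has $\Var(D)I(F)=10/7$. In the linear design, targeting the average response thus multiplies the asymptotic variance of a cell's response index by $10/7$.

Finite Fisher information fails whenever the density stays positive at an endpoint of its support.

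\begin{corollary}[Density bounded away from zero]\label{cor:positive}
Suppose $F$ has a density that is bounded away from zero and of bounded variation on $[\dl,\du]$. Then $\omega_n\asymp n^{-1/3}$. Moreover, let $P\in\mathcal P_F$ have standard normal errors independent of dose, $q'(\du)>0$, and $\tau_L>1/M$. There is $c>0$ such that any intervals $J_n$ with the coverage property in Theorem~\ref{thm:all}(i) satisfy $\liminf_nP(|J_n|\ge cn^{-1/3})\ge c$.
\end{corollary}

With a uniformly distributed dose, for instance, a uniformly valid interval cannot shrink at the root-$n$ rate even at a linear increasing curve. The interval $\widehat{CI}$ attains the rate $n^{-1/3}$ without modification.

\section{Conclusion}\label{sec:conclusion}

\citet{yu-a} separates the level and response margins because they answer different questions and rest on different assumptions. Under diminishing returns, the first also supplies what inference on the second lacks. It bounds the curvature of the dose-effect curve, and its estimator is orthogonal to the comparisons whose bias it controls. A researcher can then report the average response, with every treated unit weighted equally, without choosing a bandwidth or a smoothness constant.

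The results have limits. They do not separate causal responses from selection on gains. The finite-sample theorem uses normal errors of known variance, and its benchmark is a worst case over curves with a given level. We do not treat effect curves that vary with continuous covariates or dependence across units, and we report no numerical evidence on the feasible interval.

\appendix
\counterwithin{equation}{section}
\counterwithin{lemma}{section}

\section{Proofs for fixed doses}

\subsection{Bias and optimal weights}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
The left derivative of $q_k$ is nonnegative, nonincreasing, and left continuous. Hence $q_k'(d)=\mu_k([d,\du])$ for a measure $\mu_k$ on $(0,\du]$, and Tonelli's theorem gives
\begin{equation}\label{eq:hinge}
q_k(d)=q_k(0+)+\int\min(d,t)\,\mu_k(\mathrm dt).
\end{equation}
Put $\Lambda_k(t)=n^{-1}\sum_{i\in\mathcal N_k}\min(D_i,t)$. Since $a$ sums to zero in each stratum and $q_k(0+)\ge0$,
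\[
a^\top\qv-\theta_n(q)=\sum_k\int b_{k,t}(a)\Lambda_k(t)\,\mu_k(\mathrm dt),
\qquad
\sum_k\int\Lambda_k\dd\mu_k\le\tau_n(q).
\]
The ratio $b_{k,t}(a)$ is zero for $t$ below the smallest dose in stratum $k$ and negative at that dose. Thus $\bl(a)<0\le\bu(a)$, and the bounds follow. The curve that equals $\tau\min(d,t)/\Lambda_k(t)$ in stratum $k$ and zero elsewhere has level $\tau$ and bias $\tau b_{k,t}(a)$. This proves the last claim.
\end{proof}

Let $\Pi$ be the orthogonal projection on $\mathcal A$. Let $\mathcal K$ be the closure of
\[
\mathcal K_0=\bigl\{\bigl(\Pi(\qv^+-\qv^-),\ \theta_n(q^+)-\theta_n(q^-)\bigr):\ q^\pm\in\mathcal Q^K,\ \tau_n(q^\pm)=1\bigr\}.
\]
Both sets are convex and contain the origin. They are bounded because $0\le q_k'(d)\le q_k(d)/d$. Write $R_\rho^2$ for the minimum in \eqref{eq:weights}, with $R_\rho>0$.

\begin{lemma}[Properties of the weights]\label{lem:dual}
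For all $\rho,\rho'>0$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $(a_\rho,R_\rho^2)/\{\rho^2B(a_\rho)\}\in\mathcal K$.
\item $\norm{a_{\rho'}-a_\rho}\le|\rho'^2/\rho^2-1|\,\norm{a_\rho}$ and $|R_{\rho'}/R_\rho-1|\le|\rho'/\rho-1|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:bias}, $B(a)=\max_{(v,\psi)\in\mathcal K}(\psi-a^\top v)>0$. Because $\mathcal K$ is compact and convex, the subdifferential of $B$ on $\mathcal A$ consists of the vectors $-v$ for which some $(v,\psi)$ attains this maximum. The first-order condition for \eqref{eq:weights} therefore gives a maximizer with $v=a_\rho/\{\rho^2B(a_\rho)\}$. Its second coordinate is $\psi=B(a_\rho)+a_\rho^\top v=R_\rho^2/\{\rho^2B(a_\rho)\}$. This proves (i).

The first-order condition also says that $-a_\rho/\rho^2$ is a subgradient of $B^2/2$ at $a_\rho$. Monotonicity of subgradients gives $(a_{\rho'}/\rho'^2-a_\rho/\rho^2)^\top(a_{\rho'}-a_\rho)\le0$, that is,
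\[
\norm{a_{\rho'}-a_\rho}^2\le(\rho'^2/\rho^2-1)\,a_\rho^\top(a_{\rho'}-a_\rho).
\]
Cauchy--Schwarz yields the first inequality in (ii). The second holds because $R_\rho$ is nondecreasing and $R_\rho/\rho$ is nonincreasing.
\end{proof}

\subsection{Coverage and length}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
On the event $\tb\ge\tau_n(q)$, Lemma~\ref{lem:bias} places $\widehat a^\top\qv-\theta_n(q)$ in $[\bl(\widehat a)\tb,\bu(\widehat a)\tb]$. Therefore
\begin{equation}\label{eq:basic}
|\widehat\theta-\theta_n(q)-\widehat a^\top\varepsilon|\le\tfrac12\tb B(\widehat a).
\end{equation}
This event fails with probability at most $\eta$. Since $\Gamma$ contains the constants, $\Pi\varepsilon$ is independent of $\widehat\delta_L$. The vector $\widehat a\in\mathcal A$ is a function of $\widehat\delta_L$, so conditionally $\widehat a^\top\varepsilon\sim N(0,\sigma^2\norm{\widehat a}^2)$. Thus $P(|\widehat a^\top\varepsilon|>z\sigma\norm{\widehat a})\le\alpha-\eta$, which proves (i).

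For (ii), define
\[
\Omega(\tau)=\sup\{\psi:(v,\psi)\in\tau\mathcal K,\ \norm v\le2z\sigma\}.
\]
Convexity and $0\in\mathcal K_0$ imply that $\Omega$ is nondecreasing, that $\Omega(\tau)/\tau$ is nonincreasing, and that the supremum is unchanged if $\mathcal K_0$ replaces $\mathcal K$.

We first bound the length from above. Put $x=\tb B(\widehat a)>0$ and $y=2z\sigma\norm{\widehat a}$, so $|CI|=x+y$. Multiply the point in Lemma~\ref{lem:dual}(i) by $\tb$ and use $\widehat\rho=\tb/(2z\sigma)$. This gives $(v,\psi)\in\tb\mathcal K$ with $\norm v=2z\sigma y/x$ and $\psi=(x^2+y^2)/x$. Shrinking this point by the factor $x/\max(x,y)$ shows that
\[
\Omega(\tb)\ge\frac{x^2+y^2}{\max(x,y)}\ge2(\sqrt2-1)(x+y).
\]
The last step uses $\min_{0\le u\le1}(1+u^2)/(1+u)=2(\sqrt2-1)$. Now $\Omega(\tb)\le\max(1,\tb/\tau)\Omega(\tau)$ and $\tb\le\tau+|\widehat\delta_L-\tau|+z_\eta\sigma_L$. Hence
\begin{equation}\label{eq:upper}
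\E|CI|\le\frac{1+\sqrt2}2\Bigl\{1+(1+z_\eta)\frac{\sigma_L}\tau\Bigr\}\Omega(\tau).
\end{equation}

We next bound the oracle's length from below by the method of \citet{pratt}. Take $q^\pm$ of level $\tau$ such that $w=\qv^+-\qv^-$ satisfies $\norm{\Pi w}\le2z\sigma$ and $\psi=\theta_n(q^+)-\theta_n(q^-)>0$. For $u\in[-1,1]$, let $P_u$ have curve and trend vector
\[
q^u=\frac{1+u}2q^++\frac{1-u}2q^-,\qquad
\gamma^u=-\frac u2(w-\Pi w)\in\Gamma.
\]
Each $q^u$ has level $\tau$. The entries of $w$ and of $\Pi w$ sum to zero, so the law of $\widehat\gamma$ does not depend on $u$. The mean of $Y$ is $\qv^0+(u/2)\Pi w$, which is within $|u|z\sigma$ of its value at $u=0$. For any interval $J$ allowed in the definition of $\mathcal L(\tau)$, the Neyman--Pearson lemma gives
\[
P_0\{\theta_n(q^u)\in J\}\ge\Phi(z_\alpha-|u|z).
\]
Since $\theta_n(q^u)=\theta_n(q^0)+u\psi/2$, integration over $u$ gives $\E_0|J|\ge\psi\int_0^1\Phi(z_\alpha-uz)\dd u$. Taking the supremum over pairs and using \eqref{eq:upper} proves the inequality in (ii).

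If $\alpha=0.05$ and $n\ge12$, then $\alpha-\eta>2\Phi(-2)$, so $z<2$. An antiderivative of $\Phi$ is $H(x)=x\Phi(x)+\Phi'(x)$. The integral in $\kappa$ is thus at least $\{H(z_\alpha)-H(z_\alpha-2)\}/2>(1.665-0.247)/2=0.709$, and $\kappa<1.71$.
\end{proof}

\section{Proofs for random sampling}

\subsection{Preliminaries}

To prove uniformity, we work along an arbitrary sequence of laws in $\mathcal P_F$. Write $P$ and $\Pn$ for population and sample averages over treated units, $\norm g_2^2=Pg^2$, and $\sigma_i^2=\E_+[\varepsilon^2\mid D=D_i]$. Positive constants $c$ and $C$ may change between occurrences and do not depend on $n$ or on the sequence.

For $q\in\mathcal Q$ and $d\in[\dl,\du]$,
\[
(\dl/\du)\,q(\du)\le q(d)\le q(\du),\qquad 0\le q'(d)\le q(\du)/\dl.
\]
The class $\mathcal G$ is convex and symmetric and contains the constant one. Thus curves in $\mathcal Q$ with bounded sample or population level lie in $C\mathcal G$, as do their differences and centered differences. By \eqref{eq:hinge} with a signed measure, any absolutely continuous function on $[\dl,\du]$ whose derivative has bounded variation extends to a multiple of a member of $\mathcal G$. For any fixed such multiple $g$, Lemma~\ref{lem:bias} gives a constant $C_g$ with
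\begin{equation}\label{eq:signed}
\Bigl|\sum_ia_ig(D_i)-\Pn g'\Bigr|\le C_gB(a)\quad\text{for all }a\in\mathcal A.
\end{equation}

On $[\dl,\du]$, every $g\in\mathcal G$ and its derivative are integrals of $\ind\{d\le t\}$ against signed measures in $t$ of total variation at most $C$. For a square-integrable function $h$ of $(Y,D)$, the class $\{h\ind\{D\le t\}\}$ is a VC class with envelope $|h|$. The maximal inequality for such classes \citep[Theorem~2.14.1]{vdvw} gives
\begin{equation}\label{eq:maximal}
\E\sup_{g\in\mathcal G}|(\Pn-P)(hg)|\le\frac{C\norm h_2}{\sqrt n},\qquad
\E\sup_{g\in\mathcal G}|(\Pn-P)g'|\le\frac C{\sqrt n}.
\end{equation}
Closed symmetric convex hulls and sums preserve the Donsker property \citep[Section~2.10]{vdvw}, so $\{g'-rg:g\in\mathcal G\}$ is Donsker when $I(F)<\infty$. The classes $\{g^2\}$ and $\{g'^2\}$ have uniformly bounded variation and are Glivenko--Cantelli.

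We use Huber's characterization of Fisher information \citep[Theorem~4.2]{huber}:
\begin{equation}\label{eq:huber}
I(F)^{1/2}=\sup_g Pg'/\norm g_2,
\end{equation}
where $g$ ranges over continuously differentiable functions of compact support with $\norm g_2>0$. By approximation, we may restrict the supremum to twice continuously differentiable $g$. If $I(F)<\infty$, then $f$ vanishes at $\dl$ and $\du$, and integration by parts gives $Pg'=P(rg)$ for $g\in\mathcal G$.

\begin{lemma}[Small curves have small slopes]\label{lem:compact}
Suppose $I(F)<\infty$. If $g_j\in C\mathcal G$ and $\norm{g_j}_2\to0$, then $\norm{g_j'}_2\to0$ and $\norm{rg_j}_2\to0$.
\end{lemma}

\begin{proof}
By Helly's selection theorem, any subsequence has a further subsequence along which $g_j(\dl)$ converges and $g_j'\to h$ pointwise on $[\dl,\du]$. Then $g_j$ converges uniformly to an indefinite integral $g$ of $h$. The continuous function $g$ vanishes on the open set $\{f>0\}$, so $h=0$ almost everywhere on that set. Dominated convergence gives both claims.
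\end{proof}

\subsection{Behavior of the weights}

In the next two lemmas, $\rho$ is a nonrandom sequence in a compact subset of $(0,\infty)$, $a=a_\rho$, and $R=R_\rho$. Both $a$ and $R$ are functions of the doses.

\begin{lemma}[Size and limit of the weights]\label{lem:weights}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $R\ge c/\sqrt n$ and $R=O_P(\omega_n)$.
\item $\max_i|a_i|/R\to0$ in probability.
\item $\sqrt nR\to I(F)^{1/2}\in(0,\infty]$ in probability. If $I(F)<\infty$, then $\sqrt nB(a)\to0$ and $n\sum_i\{a_i-r(D_i)/n\}^2\to0$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
For a twice continuously differentiable $g$, \eqref{eq:signed} and Cauchy--Schwarz give
\begin{equation}\label{eq:Rlower}
\Pn g'\le R\bigl\{(n\Pn g^2)^{1/2}+C_g/\rho\bigr\}.
\end{equation}
The choice $g(d)=d$ proves the lower bound in (i).

For the upper bound, let $p$ be the gauge of $\mathcal G$ on its linear span. The definition of $\omega_n$ gives $|Pg'|\le\omega_np(g)+\sqrt n\,\omega_n\norm g_2$. By the Hahn--Banach theorem, a linear functional dominated by a sum of two seminorms is a sum of two functionals, one dominated by each. The Riesz representation theorem then gives $h\in L_2(F)$ with
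\[
\norm h_2\le\sqrt n\,\omega_n,\qquad \sup_{g\in\mathcal G}|P(hg-g')|\le\omega_n.
\]
Set $a_i^*=\{h(D_i)-\Pn h\}/n$. Then $a^*\in\mathcal A$ and $\E\norm{a^*}^2\le\omega_n^2$. For a curve $q$ with $\tau_n(q)=1$, the bias of $a^*$ is $\Pn(hg-g')$ with $g=q-1\in C\mathcal G$. Lemma~\ref{lem:bias} and \eqref{eq:maximal} give $\E B(a^*)\le C(\omega_n+n^{-1/2})$. Finally, the function $g(d)=d/(\du\sqrt n)$ shows that $\omega_n\ge1/(\du\sqrt n)$. Thus $R\le\norm{a^*}+\rho B(a^*)=O_P(\omega_n)$.

Put $u=a/R$, so $\norm u\le1$. Multiplying the point in Lemma~\ref{lem:dual}(i) by $\rho^2B(a)/R\le\rho$ gives
\begin{equation}\label{eq:uR}
(u,R)\in\rho\mathcal K.
\end{equation}
In particular, $|u_i-u_j|\le C|D_i-D_j|$. If $|u_i|\ge\xi>0$, every unit with a dose within $\xi/(2C)$ of $D_i$ has $|u_j|\ge\xi/2$, so there are at most $4/\xi^2$ such units. Partition $[\dl,\du]$ into finitely many intervals shorter than $\xi/(2C)$. Those with zero probability are almost surely empty. With probability tending to one, each of the others contains more than $4/\xi^2$ doses. This proves (ii).

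By \eqref{eq:Rlower}, \eqref{eq:huber}, and the law of large numbers, $P(\sqrt nR>x)\to1$ for every $x<I(F)^{1/2}$. This proves (iii) when $I(F)=\infty$.

Suppose $I(F)<\infty$. By \eqref{eq:uR}, there is $g_n\in C\mathcal G$ whose vector of values at the doses is within $1/n$ of $u$ and for which $|\Pn g_n'-R|\le1/n$. Then $\Pn g_n^2\le4/n$, so $\norm{g_n}_2\to0$ in probability. Lemma~\ref{lem:compact} gives $\norm{g_n'-rg_n}_2\to0$ in probability. These functions have mean zero and lie in a Donsker class, so asymptotic equicontinuity gives $\Pn(g_n'-rg_n)=o_P(n^{-1/2})$. With $\beta_i=r(D_i)/\sqrt n$, it follows that
\[
\sqrt nR=\beta^\top u+o_P(1)\le\norm\beta+o_P(1)=I(F)^{1/2}+o_P(1).
\]
Together with the lower bound, this shows that $\sqrt nR$, $\beta^\top u$, and $\norm\beta$ all converge to $I(F)^{1/2}>0$. Since $\norm u\le1$, we obtain $\norm{u-\beta/I(F)^{1/2}}\to0$ and $\norm u\to1$. Hence $\norm{\sqrt na-\beta}\to0$ and $\rho^2B(a)^2/R^2=1-\norm u^2\to0$, all in probability.
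\end{proof}

\begin{lemma}[Estimated penalty]\label{lem:feasible}
Suppose $\widehat\rho/\rho\to1$ in probability, and put $s^2=\sum_ia_i^2\sigma_i^2$. Then
\[
\widehat a^\top\varepsilon=a^\top\varepsilon+o_P(R),\qquad
\widehat\rho B(\widehat a)=\rho B(a)+o_P(R),\qquad
\sum_i\widehat a_i^2e_i=s^2+o_P(R^2).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dual}(ii), $t\mapsto a_t$ is locally Lipschitz and its derivative satisfies $\norm{\dot a_t}\le2\norm{a_t}/t$ almost everywhere. Fix $\xi\in(0,1/2)$ and let $T_\xi=[(1-\xi)\rho,(1+\xi)\rho]$. Then $P(\widehat\rho\in T_\xi)\to1$ and $\int_{T_\xi}\norm{\dot a_t}\dd t\le C\xi R$. Let $\E_D$ denote expectation given the doses. The errors are conditionally independent and centered, with bounded variances, so
\[
\E_D\sup_{t\in T_\xi}|(a_t-a)^\top\varepsilon|\le\int_{T_\xi}\E_D|\dot a_t^\top\varepsilon|\dd t\le C\xi R.
\]
Since $\xi$ is arbitrary, the first claim follows. Lemma~\ref{lem:dual}(ii) also gives
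\[
\widehat\rho^2B(\widehat a)^2=R_{\widehat\rho}^2-\norm{\widehat a}^2=\rho^2B(a)^2+o_P(R^2),
\]
which proves the second.

For the third, $\E_De_i^2\le C$. Put $w_i=\int_{T_\xi}|\dot a_{t,i}|\dd t$. Minkowski's inequality gives $\norm w\le C\xi R$, and therefore
\[
\E_D\sup_{t\in T_\xi}\Bigl|\sum_i(a_{t,i}^2-a_i^2)e_i\Bigr|\le C\sum_iw_i(2|a_i|+w_i)\le C\xi R^2.
\]
We may thus replace $\widehat a$ by $a$. For $n\ge3$,
\[
\E_De_i=\sigma_i^2+\{q(D_i)-q(D_{i-1})\}\{q(D_i)-q(D_{i+1})\}.
\]
The absolute values of the last terms sum to at most $C$, because the doses are ordered and $q$ has bounded variation. Terms $e_i$ and $e_j$ at cyclic distance greater than two are conditionally independent. Hence $\sum_ia_i^2e_i-s^2$ has conditional mean at most $C\max_ia_i^2$ in absolute value and conditional variance at most $CR^2\max_ia_i^2$. Lemma~\ref{lem:weights}(ii) completes the proof.
\end{proof}

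\subsection{Efficiency, coverage, and rates}

Let $\sigma^2=\E_+\varepsilon^2\ge1/M$. The moment calculation just used gives $\widehat\sigma^2=\sigma^2+o_P(1)$. The two-sample standard error is of exact order $n^{-1/2}$ in probability, and $\widehat\delta_L$ differs from both $\tau_n(q)$ and $\tau_L$ by $O_P(n^{-1/2})$. Since $z_\eta\asymp\sqrt{\log n}$,
\[
\tb=\tau_L+o_P(1),\qquad P\{\tb\ge\tau_n(q)\}\to1.
\]
Thus \eqref{eq:basic} holds with probability tending to one, and Lemmas~\ref{lem:weights} and~\ref{lem:feasible} apply with $\rho=\tau_L/(2z\sigma)$. Also $\theta_n(q)-\theta_A=O_P(n^{-1/2})$ and $\widehat v=O_P(1)$, because the slopes involved are bounded by a constant times the level.

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
If $I(F)<\infty$, the identity $Pg'=P(rg)$ gives $\omega_F(\epsilon)\le\epsilon I(F)^{1/2}$. Conversely, for twice continuously differentiable $g$ with $\norm g_2>0$, the function $\epsilon g/\norm g_2$ belongs to $\mathcal G$ for small $\epsilon$. By \eqref{eq:huber}, $\liminf_{\epsilon\to0}\omega_F(\epsilon)/\epsilon\ge I(F)^{1/2}$. This proves the limit in (i). Its consequence for intervals follows from Theorem~\ref{thm:all}, whose proof below uses only part (ii) of the present theorem.

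Let $I(F)<\infty$. Lemmas~\ref{lem:weights}(iii) and~\ref{lem:feasible} give $B(\widehat a)=o_P(n^{-1/2})$. With conditional Chebyshev's inequality, they also give
\[
\widehat a^\top\varepsilon=\Pn(r\varepsilon)+o_P(n^{-1/2}).
\]
Equation~\eqref{eq:basic} now yields \eqref{eq:linear}. The same lemmas give
\[
n\sum_i\widehat a_i^2e_i=n^{-1}\sum_ir(D_i)^2\sigma_i^2+o_P(1)=\E_+[r(D)^2\varepsilon^2]+o_P(1).
\]
The law of large numbers applies along the sequence because the summands are bounded by $Cr(D_i)^2$.

It remains to treat $\widehat v$. Put $g=\widehat q-q-\Pn(\widehat q-q)$. With probability tending to one, $g\in C\mathcal G$ and $q$ is feasible in the least-squares problem. Comparing residual sums of squares gives $\Pn g^2\le2\Pn(\varepsilon g)$, which is $O_P(n^{-1/2})$ by \eqref{eq:maximal}. The Glivenko--Cantelli properties and Lemma~\ref{lem:compact} imply $\Pn g'^2\to0$ in probability. Hence $\widehat v=\Var\{q'(D)\}+o_P(1)$ and $n\,\widehat{\mathrm{se}}^2=\E_+\phi^2+o_P(1)$. Since $z\to z_{\alpha/2}$, (ii) follows.

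Under the conditions of (iii), $\tb$ converges in probability to $\delta=|\E[Y\mid T=1]-\E[Y\mid T=0]|>0$. Lemma~\ref{lem:weights} concerns only the doses. The proofs of Lemma~\ref{lem:feasible} and of the consistency of $\widehat\sigma$ use only the moment bounds and the bounded variation of $q$. They therefore apply with $\rho=\delta/(2z\sigma)$. By \eqref{eq:signed} and $|m(a)|\le B(a)/2$,
\[
|\widehat\theta-\theta_n(q)-\widehat a^\top\varepsilon|\le(C_q+\tb/2)B(\widehat a)=o_P(n^{-1/2}),
\]
and \eqref{eq:linear} follows as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
For (i), suppose first that $I(F)<\infty$. The variables $\phi^2$ are uniformly integrable along the sequence, because $r\in L_2(F)$, $q'$ is bounded, and $\E_+[\varepsilon^4\mid D]\le M$. Also $\E_+\phi^2\ge I(F)/M$. Theorem~\ref{thm:efficient}(ii) and Lindeberg's theorem show that coverage tends to $1-\alpha$.

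Suppose next that $I(F)=\infty$. By Lemma~\ref{lem:weights}(iii), $\theta_n(q)-\theta_A=o_P(R)$. When \eqref{eq:basic} holds, $\theta_A\notin\widehat{CI}$ implies
\[
|\widehat a^\top\varepsilon|+|\theta_n(q)-\theta_A|>\tfrac12\tb B(\widehat a)+z\Bigl(\sum_i\widehat a_i^2e_i\Bigr)_+^{1/2}.
\]
Put $V=s+\sigma\rho B(a)$, a function of the doses with $V\ge\max(s,R/\sqrt M)$. Since $\tb/2=z\widehat\sigma\widehat\rho$, Lemma~\ref{lem:feasible} turns the last inequality into
\[
|a^\top\varepsilon|/V>z_{\alpha/2}-o_P(1).
\]
Given the doses, $a^\top\varepsilon/V$ is a sum of independent centered variables with total variance at most one. Their third absolute moments sum to at most $C\max_i|a_i|/R=o_P(1)$. Lindeberg's replacement argument gives $\limsup_nP(|a^\top\varepsilon|/V>x)\le2\Phi(-x)$ for each $x>0$. Letting $x\uparrow z_{\alpha/2}$ proves (i).

For (ii), Lemma~\ref{lem:feasible}, \eqref{eq:basic}, and $R\ge c/\sqrt n$ show that both quantities are $O_P(R)$. Lemma~\ref{lem:weights}(i) gives the result.

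For (iii), choose $g=q^+-q^-\in\mathcal G$ with $\norm g_2\le n^{-1/2}$ and $Pg'\ge\omega_n/2$. Let $\xi=1-2\alpha$. Consider the curves $1+q^-$ and $1+q^-+\xi g$, with $\gamma=0$ and standard normal errors for treated and control units. Both curves lie in $\mathcal Q$ and have level margins in $[1,2]$, so both laws belong to $\mathcal P_F$. Their targets differ by at least $\xi\omega_n/2$. The Kullback--Leibler divergence between the two sample distributions is at most $\xi^2/2$, so their total variation distance is at most $\xi/2$ by Pinsker's inequality. Under the first law, $J_n$ contains both targets with probability at least $1-2\alpha-\xi/2-o(1)=\xi/2-o(1)$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:positive}]
Let $g\in\mathcal G$ have $\norm g_2\le\epsilon$, and let $x\le1$ be the maximum of $|g|$ on $[\dl,\du]$. Since $g$ is Lipschitz, $|g|\ge x/2$ on a subinterval of length at least $cx$. Hence $x^3\le C\epsilon^2$. Integration by parts against the density gives $|Pg'|\le Cx$, so $\omega_F(\epsilon)\le C\epsilon^{2/3}$. Conversely, $g(d)=\{d-\min(d,\du-h)\}/\du$ belongs to $\mathcal G$ and has $\norm g_2^2\le Ch^3$ and $Pg'\ge ch$ for small $h$. Thus $\omega_n\asymp n^{-1/3}$.

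For the second claim, replace $q$ by $q_h(d)=q\{\min(d,\du-h)\}$. For small $h$ the resulting law is in $\mathcal P_F$. We have $\norm{q-q_h}_2^2\le Ch^3$, and the two targets differ by at least $q'(\du)P(D>\du-h)\ge ch$. Take $h$ to be a sufficiently small multiple of $n^{-1/3}$ and repeat the two-point argument in the proof of Theorem~\ref{thm:all}(iii), with $P$ as the first law.
\end{proof}

\end{document}
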